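# Probabilistic Forecasting Without Consistency: When Level Sets Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The Level Set Forecaster (LSF) of Hasson, Wang, Januschowski and Gasthaus turns a point estimator into a probabilistic one by pooling observations with similar predictions. Its guarantee requires a consistent point estimator. We ask whether LSF loses anything when no estimator is consistent, so that a forecast must also express what has not been learned.

We consider IID data in which a real-valued signal, taken from a convex symmetric class, passes through a noisy channel. The channel is a Lipschitz function of its mean, the mean is monotone and Lipschitz in the signal, and fourth moments are bounded. We identify a condition on the signal class, *homogeneity*, that is necessary and sufficient for the following guarantee: for all priors, all such channels and all diverging sample sizes, LSF with held-out bins turns every asymptotically Bayes-optimal point estimator into an asymptotically Bayes-optimal probabilistic forecaster under threshold-weighted CRPS. No relation between dimension and sample size is required.

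Homogeneous classes include norm-bounded linear signals under every log-concave design, and additive signals of independent features with square-summable total variations. For smooth linear models satisfying a Poincaré inequality, an estimability condition and a uniform noise condition, the squared distance from the Bayes forecast to a function of its mean is $O(n^{-1/2})$ in every dimension. This rate is attained, although the sum of these distances over all $n$ is bounded.

## 1 Introduction

The M5 forecasting competition had two tracks on the same data, one for point forecasts and one for probabilistic forecasts. Hasson et al. [1] applied LSF to the winner of the first track. On the bottom-level series, the result was competitive with the five best entries of the second. This suggests that solving the point forecasting problem may already solve the probabilistic one.

Their analysis rests on two premises: the conditional law of the response is a function of its conditional mean (their Assumption 1c), and the point estimator learns that mean consistently (their Assumption 2e). The second premise removes the main difficulty. With many features, the error of even the best point estimator need not vanish. The best probabilistic forecast then mixes over all the regression functions that remain plausible. Two inputs with the same point forecast can have different mixtures, and LSF cannot tell them apart. Thus the first premise may hold for the truth and fail for the best forecast that the data permit.

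We determine when the first premise survives learning. The results below hold under Assumption 1, for a version of LSF whose bins are filled with a small held-out sample.

1. We characterize the signal classes for which LSF preserves optimality (Theorem 1). For these *homogeneous* classes, and uniformly over priors, the excess risk of LSF over the best probabilistic forecaster is at most a constant times the excess risk of its point estimator over the best point estimator, plus $o(1)$. For every other class this fails under Gaussian noise.

2. We deduce a statement without priors (Theorem 2). For totally bounded homogeneous classes and dominated models, every probabilistic forecaster is asymptotically matched, at all parameter values simultaneously, by LSF applied to an estimated member of the signal class.

3. For the linear models of Assumption 2 with uniform noise, we find the worst-case rate, $n^{-1/2}$, at which the Bayes forecast approaches a function of its mean (Theorem 4).

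4. We verify homogeneity for log-concave linear models, Lipschitz embeddings of Poincaré designs, additive models, and certain wide networks and tree ensembles (Theorem 5). It can fail through a random common scale or a strong interaction.

Section 2 describes the forecaster, Section 3 states the main theorem, and Section 4 explains its proof. Section 5 compares with earlier work and Section 6 gives the examples. The remaining proofs are in Appendix A.

## 2 Level Set Forecaster with Held-Out Bins

Let $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ be IID observations with real responses, and let $(X,Y)$ be a test observation.

---

**Algorithm 1:** LSF with held-out bins

**Input:** $\mathcal D_n$, integers $1\le b\le k\le n$, and a possibly randomized point estimator $\mathcal A$.

1. Train $\mathcal A$ on the first $n-k$ observations, obtaining a function $f$.
2. Visit the distinct values of $f$ on the other $k$ observations in increasing order. Put all observations with the current value into the open bin, and close the bin once it holds at least $b$ observations. Attach any leftovers to the last closed bin.

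**Output:** At $x$, find the held-out value closest to $f(x)$, breaking ties downward. Return the empirical CDF of the responses in its bin.

---

We denote this forecaster by $\mathrm{LSF}_{\mathcal A}$. The binning rule is that of [1], where the training observations are reused. We hold observations out because $\mathcal A$ is arbitrary and may interpolate.

**Scoring a forecast.** Fix a probability measure $w$ on $\mathbb R$. The risk of a forecaster $F$ is the threshold-weighted continuous ranked probability score (CRPS) [2],

$$R(F)=\mathbb E\int\big(F(y|X)-I_{Y\le y}\big)^2\,w(dy).$$

For responses in $[0,1]$ and uniform $w$, this is the usual CRPS. A point mass $w$ corresponds to the criterion studied in [1].

We regard CDFs as elements of the set $\mathcal C\subset L^2(w)$ of nondecreasing $[0,1]$-valued functions. This set is convex, has diameter at most one, and is compact by Helly's theorem. We write $|\cdot|$ for Euclidean norms and for the norms of $L^2(w)$ and $L^2(w)\oplus\mathbb R$. For functions of $x$, we write $\|u\|^2=\mathbb E|u(X)|^2$. All parameter and sample spaces are standard Borel, and all maps are jointly measurable.

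## 3 Main Theorem: LSF Preserves Optimality Exactly for Homogeneous Classes

We consider a sequence of problems indexed by $d$, which in the examples is the dimension. Limits are taken as $d\to\infty$, and we usually suppress the index.

A *signal class* consists of a feature distribution $\mu$ and a convex symmetric set $\mathcal H\subset L^2(\mu)$, bounded in $L^4(\mu)$ uniformly in $d$. Call a map $J=(K,g):\mathbb R\to\mathcal C\times\mathbb R$ *$L$-regular* if $g$ is nondecreasing and $1$-Lipschitz, and

$$|K(t)-K(t')|\le L\,|g(t)-g(t')|\qquad\text{for all }t,t'. \tag{1}$$

This is a Lipschitz form of Assumption 1c of [1].

**Assumption 1.** *The model $\Theta$ is a set of pairs $\theta=(h,K)$. Here $h\in\mathcal H$, and the channel $K$ assigns to each $t\in\mathbb R$ a law $K(t)$ with mean $g(t)$. Under $\theta$, we have $X\sim\mu$ and $Y|X\sim K(h(X))$. There are constants $L>0$ and $B\ge1$, a law $Q$, and a nonincreasing function $\omega>0$, all independent of $d$ and $\theta$, such that:*

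*(a) $(K,g)$ is $L$-regular;*

*(b) $\mathbb E h(X)^4\le B^4$ for all $h\in\mathcal H$, and $\mathbb E_\theta Y^4\le B^4$;*

*(c) $K(t)\ge\omega(|t|)\,Q$ as measures, for every $t$.*

The channel may be unknown. Gaussian noise satisfies (a) and (c) with $L=1$, and so do Poisson counts with mean $\ln(1+e^t)$.

Given a prior $\pi$ on $\Theta$, the best probabilistic and point forecasts from $n$ observations are

$$p_n(x)=P(Y\le\cdot\mid X=x,\mathcal D_n),\qquad m_n(x)=\mathbb E(Y\mid X=x,\mathcal D_n).$$

The excess risks over these benchmarks are

$$\mathcal E_{\rm prob}(F)=R_\pi(F)-R_\pi(p_n)=\mathbb E\|F-p_n\|^2,\qquad \mathcal E_{\rm pt}(\mathcal A)=\mathbb E\|f-m_n\|^2 .$$

Both benchmarks use the prior and all $n$ observations.

For a law $\nu$ on $\mathcal H$, let $\bar h$ be its mean and $\lambda(\nu)$ the operator norm of its covariance in $L^2(\mu)$. When $\lambda(\nu)$ is small, the total variance may still be large, but it is spread over many directions.

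**Definition 1.** *A signal class is* homogeneous *if, for every $s\in\mathbb R$ and every sequence of laws $\nu$ on $\mathcal H$ with $\lambda(\nu)\to0$,*

$$\operatorname{Var}\Phi_s(X)\to0,\qquad\text{where }\ \Phi_s(x)=\mathbb E_{h\sim\nu}\,e^{is(h(x)-\bar h(x))}.$$

In words, uncertainty that is spread over many directions looks the same at most inputs. The definition involves no responses and no learning algorithm.

Finally, set

$$\alpha_n=\inf_{M>0}\Big\{\frac{B^2}{M^2}+\frac1{\sqrt{\omega(M)(n+1)}}\Big\},$$

which decreases to zero. We call sequences $n,k,b$ *admissible* if

$$b\to\infty,\qquad b/k\to0,\qquad k\,\alpha_{n-k}\to0 .$$

Suitable $k,b$ exist for every $n=n_d\to\infty$. If $\omega$ is constant, one can take any $k\to\infty$ with $k=o(\sqrt n)$, and $b=\lceil(\ln k)^2\rceil$.

**Theorem 1.**

1. *Suppose that the signal class is homogeneous, Assumption 1 holds, and $n,k,b$ are admissible. There is a sequence $\varepsilon_d\to0$ such that, for every prior and every point estimator $\mathcal A$,*

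$$\mathcal E_{\rm prob}(\mathrm{LSF}_{\mathcal A})\le L^2\,\mathcal E_{\rm pt}(\mathcal A)+\varepsilon_d. \tag{2}$$

2. *Suppose that the signal class is not homogeneous. Take $Y=h(X)+N(0,1)$ and let $w$ be standard normal. There are sample sizes $n\to\infty$, priors and a point estimator such that $\mathcal E_{\rm pt}(\mathcal A)\to0$, while $\limsup\mathcal E_{\rm prob}(\mathrm{LSF}_{\mathcal A})>0$ for every choice of $k,b$.*

The uniformity over priors leads to a complete class theorem.

**Theorem 2.** *In the setting of Theorem 1.1, suppose also that, for each $d$, the set $\mathcal H$ is totally bounded in $L^2(\mu)$ and all laws $K(t)$ in the model are dominated by one $\sigma$-finite measure. There is a sequence $\varepsilon_d\to0$ with the following property. For every probabilistic forecaster $F$ trained on $n$ observations, there is a randomized estimator $\mathcal A$ with outputs in $\mathcal H$ such that*

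$$R_\theta(\mathrm{LSF}_{\mathcal A})\le R_\theta(F)+\varepsilon_d\qquad\text{for all }\theta\in\Theta.$$

For linear signals under a log-concave design, for example, any forecaster is matched by the level sets of one estimated linear function, using the same total number of observations. This is an existence statement and makes no claim about running time.

**Remark 1.** The condition $\mathcal E_{\rm pt}(\mathcal A)\to0$ can always be met. By Lemma 1 below, the estimator $m_{n-k}$ has $\mathcal E_{\rm pt}\le4B^2k\alpha_{n-k}$. Consistency, in contrast, is already impossible for a uniformly random unit vector in Gaussian linear regression with $d/n\to\infty$.

## 4 Method of Proof: Show That the Bayes Forecast Retains the Form of the Model

### 4.1 Problem Setup and Existing Tools

It is convenient to treat a law and its mean together. Put

$$\xi(Y)=(I_{Y\le\cdot}\,,Y),\qquad q_\theta=J\circ h,\qquad q_n=\mathbb E_n q_\theta=(p_n,m_n),$$

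where $\mathbb E_n$ is expectation given $\mathcal D_n$. Thus $q_\theta(x)=\mathbb E_\theta(\xi(Y)|X=x)$.

Let $\mathcal S$ be the set of all functions $J\circ h$ with $h\in\mathcal H$ and $J$ an $L$-regular map. Every $q_\theta$ belongs to $\mathcal S$, but $\mathcal S$ need not be convex. Define

$$\Gamma_n(\pi)=\mathbb E\operatorname{dist}(q_n,\mathcal S)^2,\qquad \gamma_n(\pi)=\mathbb E\inf_G\|p_n-G\circ m_n\|^2,$$

where $G$ ranges over the $L$-Lipschitz maps $\mathbb R\to\mathcal C$. We call $\gamma_n$ the *level-set gap*.

Two observations will be used repeatedly. First, an $L$-regular map has $K=G\circ g$ for such a $G$: define $G$ on the interval $g(\mathbb R)$ by (1), and extend it by continuity and then by constants. Since $\|p_n-G\circ m_n\|\le\|p_n-K\circ h\|+L\|g\circ h-m_n\|$, we obtain

$$\gamma_n\le(1+L^2)\,\Gamma_n. \tag{3}$$

Second, **mixtures of translates of $L$-regular maps are $L$-regular**. For $t>t'$, all the increments $g(t+z)-g(t'+z)$ are nonnegative, so averaging (1) causes no cancellation on its right side.

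We need two auxiliary lemmas. The first says that one more noisy observation has little value, because a fake observation can be hidden among the real ones. The idea is the shuffling method of Axelrod et al. [3], and the question goes back to Le Cam [4].

**Lemma 1.** *Under Assumption 1, let $T(\theta)$ take values in a separable Hilbert space, with $\|T\|\le A$. Put $T_n=\mathbb E_nT$. For every prior,*

$$\mathbb E\|T_{n+1}-T_n\|^2\le4A^2\alpha_n .$$

The second is an oracle inequality for the bins, proved by standard empirical process bounds.

**Lemma 2.** *Fix $\theta$, a function $f\in L^2(\mu)$, and an $L$-Lipschitz map $G:\mathbb R\to\mathcal C$. The forecaster built from $f$ and $k$ fresh observations by Algorithm 1 has risk at most*

$$R_\theta(G\circ f)+C\big(b^{-1/2}+b/k+(L\|f\|\,b/k)^{2/3}\big),$$

*where $C$ is an absolute constant.*

### 4.2 Closure Under Bayesian Averaging

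The central step is the following.

**Theorem 3.** *If the signal class is homogeneous and Assumption 1 holds, then $\sup_\pi\Gamma_n(\pi)\to0$ for every sequence $n=n_d\to\infty$.*

The proof has three parts.

- A direction of large posterior variance would make the next observation valuable, which Lemma 1 forbids. Conditioning the posterior on an event of non-negligible probability therefore hardly changes the forecast.
- We find such an event on which the channel is nearly fixed and the signal has a covariance of small operator norm.
- On that event, homogeneity replaces the uncertainty about the signal by an additive noise whose law does not depend on $x$. This noise can be absorbed into the channel.

*Proof of Theorem 1.1.* Risks lie in $[0,1]$, so we may assume $L^2\mathcal E_{\rm pt}(\mathcal A)\le1$. Then $\mathbb E\|f\|^2\le(B+1/L)^2$. The expected error term in Lemma 2 is therefore bounded by a sequence $e_d\to0$ that does not depend on $\pi$ or $\mathcal A$.

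Let $n'=n-k$, which tends to infinity by admissibility. Apply Lemma 2 conditionally on $(\theta,\mathcal D_{n'},f)$, average over the posterior of $\theta$, and then minimize over $G$. This gives

$$R_\pi(\mathrm{LSF}_{\mathcal A})\le R_\pi(p_{n'})+\mathbb E\inf_G\|G\circ f-p_{n'}\|^2+e_d .$$

By orthogonality, $\mathbb E\|f-m_{n'}\|^2\le\mathcal E_{\rm pt}(\mathcal A)$. Since $\gamma_{n'}\le1$, the middle term is at most

$$\big(L\,\mathcal E_{\rm pt}(\mathcal A)^{1/2}+\gamma_{n'}^{1/2}\big)^2\le L^2\mathcal E_{\rm pt}(\mathcal A)+3\gamma_{n'}^{1/2}.$$

Lemma 1 with $T=K\circ h$ gives

$$R_\pi(p_{n'})-R_\pi(p_n)=\sum_{j=n'}^{n-1}\mathbb E\|p_{j+1}-p_j\|^2\le4k\alpha_{n'}. \tag{4}$$

Hence (2) holds with $\varepsilon_d=e_d+4k\alpha_{n'}+3\sup_\pi\gamma_{n'}^{1/2}$. This tends to zero by (3) and Theorem 3. $\square$

### 4.3 The Sharp Rate for Linear Signals

Recall that $X$ satisfies a Poincaré inequality with constant $C_P$ if $\operatorname{Var}u(X)\le C_P\,\mathbb E|\nabla u(X)|^2$ for all Lipschitz $u$.

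**Assumption 2.**

*(a) $X\in\mathbb R^d$ satisfies a Poincaré inequality with constant $C_P$, and $\mathcal H=\{\langle\beta,\cdot\rangle:|\beta|\le1\}$.*

*(b) The maps $J=(K,g)$ in the model are $C^2$, with uniformly bounded second derivatives. For a fixed vector $a$, they satisfy $\int(|J'(t)-a|^2+|J''(t)|^2)\,dt\le A^2$.*

*(c) There is a statistic $S(X,Y)$ with $\mathbb E_\theta S=\beta$ and $\mathbb E_\theta\langle v,S\rangle^2\le V|v|^2$ for all $\theta$ and $v$.*

For linear regression with Gaussian noise and isotropic $X$, take $a=(0,1)$ and $S=XY$. For standard Gaussian $X$ and unknown links with a common average slope $c=\mathbb E g'(\langle\beta,X\rangle)>0$, condition (c) holds with $S=XY/c$.

**Theorem 4.** *Under Assumptions 1 and 2, for every $d$ and every prior,*

$$\sum_{n\ge0}\Gamma_n\le\tfrac12C_PVA^2,\qquad \Gamma_n\le2C_PVA^2\alpha_n\quad\text{for all }n.$$

*In particular, $\gamma_n=O(n^{-1/2})$ when $\omega$ is constant.*

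*Conversely, let $w$ be uniform on $\{1,2\}$. For every $n\ge1$ there are a dimension, a model satisfying both assumptions with absolute constants and $\omega=1/2$, and a prior, such that $\gamma_n\ge c\,n^{-1/2}$ for an absolute $c>0$. This remains true if $G$ may be any measurable map.*

These rates concern the level-set gap. The costs of binning and of holding out data are given separately by Lemma 2 and (4).

## 5 Related Work

Methods that fit a conditional law to a scalar prediction include LSF [1], distributional index models [5] and EasyUQ [6]. The consistency results of [1, 5] assume that the scalar index is estimated consistently. Theorem 1 addresses the regime in which this is impossible.

The closest results in that regime concern generalized linear models with $n$ proportional to $d$. Barbier et al. [7] determine Bayes-optimal errors for IID priors and designs with independent entries. Clarté et al. [8] identify the Bayes predictive probability for probit regression with Gaussian features. It is asymptotically a smoothed link applied to one linear predictor, which is the form that Theorem 3 establishes in general. Sáenz and Sur [9] study finite-dimensional posterior marginals in the proportional regime. For Gaussian features, Li and Sur [10] construct a calibrated classifier that is optimal among functions of a given linear predictor. Our results compare with all forecasters, allow arbitrary priors and nonlinear signal classes, and include a converse. Unlike [7, 8], they give no formula for the optimal risk.

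Several ideas in the proofs have earlier sources.

- Removing posterior correlations by conditioning is known as pinning [11, 12]; see also the measure decompositions of [13]. These arguments add side information or choose a favorable amount of conditioning. We combine them with shuffling [3] to control the unperturbed posterior at a prescribed sample size.
- For Gaussian features and linear signals, homogeneity is a version of the concentration of random projections [14, 15], with the test input playing the role of the random direction.
- In that Gaussian case, Theorem 2 is related to the dimension reduction of De, Mossel and Neeman [16], which locates a function's correlation with smooth low-dimensional functions in a subspace of bounded dimension.

## 6 Examples

### 6.1 Homogeneous Classes

Homogeneity is invariant under scaling, so each class below can be multiplied by any constant.

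**Theorem 5.** *The following signal classes are homogeneous.*

1. ***Linear signals.*** *$X$ is log-concave, and $\mathcal H$ consists of the functions $\langle\beta,x-\mathbb EX\rangle$ of variance at most one.*

2. ***Embeddings.*** *$X$ satisfies a Poincaré inequality with a constant independent of $d$, the map $\phi$ is $1$-Lipschitz into a Euclidean space, and $\mathcal H=\{\langle\beta,\phi(x)-\mathbb E\phi(X)\rangle:|\beta|\le1\}$.*

3. ***Additive signals.*** *$X$ has independent coordinates, and $\mathcal H$ consists of the sums $\sum_jh_j(x_j)$ of centered functions whose total variations satisfy $\sum_j\mathrm{TV}(h_j)^2\le1$.*

4. ***Asymptotically normal signals.*** *The class satisfies $\sup_{h\in\mathcal H}|\mathbb Ee^{ish(X)}-e^{-s^2\|h\|^2/2}|\to0$ for every $s$. This holds in both of the following cases.*

   *(i) $X$ is standard Gaussian, and $\mathcal H$ consists of the centered $C^2$ functions with $|\nabla h|\le1$ and $\|\nabla^2h\|_{\rm op}\le\eta_d$, where $\eta_d\to0$.*

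   *(ii) $X$ has independent coordinates, and $\mathcal H$ is the convex hull of the ensembles $M^{-1/2}\sum_{j\le M}T_j(x)$, where $M\to\infty$. Each $T_j$ is centered, is bounded by one and uses at most $D$ features. Each feature is used by at most $D$ members of an ensemble, and $D$ is fixed.*

Case 2 applies to the use of LSF on a fixed network embedding, as suggested in [1, Appendix I]. Case 3 is the natural class for boosted stumps.

Case 4(i) contains the centered networks $M^{-1/2}\sum_{j\le M}a_j\tau((Wx)_j)$ with $M\to\infty$, $|a_j|\le1$, $\|W\|_{\rm op}\le1$ and $|\tau'|,|\tau''|\le1$. Both layers may be unknown. Case 4(ii) allows trees of any fixed depth and unknown structure.

### 6.2 Classes That Are Not Homogeneous

**A random common scale.** Let $X=\sigma Z$, where $Z$ is standard Gaussian and $\sigma$ is independent and uniform on $\{1,2\}$. Take linear signals with $|\beta|\le1$, and let $\nu$ be uniform on the functions $\pm x_j$. Then $\lambda(\nu)=O(1/d)$. However, $\Phi_s(X)=d^{-1}\sum_j\cos(sX_j)$ converges to $e^{-s^2\sigma^2/2}$, which is not constant for $s\ne0$. This is a simple model of a panel whose series have different scales.

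**A strong interaction.** Let $X$ be uniform on $[-1,1]^d$, and suppose that $\mathcal H$ contains the depth-two trees $\pm I_{x_1>0}\operatorname{sign}(x_j)$ for $j\ge2$. The uniform law on these trees has $\lambda(\nu)=O(1/d)$. Yet $\Phi_s(x)$ equals $\cos s$ when $x_1>0$, and equals $1$ otherwise.

In both cases, Theorem 1.2 shows that LSF can be suboptimal with an asymptotically optimal point estimator, even though the noise is homoscedastic.

# A Proofs

We use the following consequence of the Cauchy–Schwarz inequality. If a Hilbert-valued $T$ has a covariance of operator norm $\lambda$, and $u$ is a real random variable, then

$$\|\mathbb E[u\,(T-\mathbb ET)]\|\le(\lambda\,\mathbb Eu^2)^{1/2}. \tag{5}$$

## A.1 Proof of Lemma 1

Write $Z_i=(X_i,Y_i)$. Choose a version of $T_{n+1}$ that is symmetric in the observations and has norm at most $A$ everywhere. For fixed $\theta$, let

$$\ell=\|T(\theta)-T_{n+1}\|^2\in[0,4A^2],\qquad \psi_\theta(z)=\mathbb E_\theta\,\ell(Z_1,\dots,Z_n,z)-\mathbb E_\theta\,\ell .$$

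By symmetry, the variables $\psi_\theta(Z_i)$ are the projections of $\ell-\mathbb E_\theta\ell$ onto $n+1$ mutually orthogonal subspaces. Hence

$$(n+1)\,\mathbb E_\theta\psi_\theta^2\le\operatorname{Var}_\theta\ell\le4A^4 .$$

Split according to whether $|h(x)|>M$. Chebyshev's inequality and Assumption 1(c) give

$$\int\psi_\theta\,d(\mu\otimes Q)\le\frac{4A^2B^2}{M^2}+\Big(\frac{\mathbb E_\theta\psi_\theta^2}{\omega(M)}\Big)^{1/2}.$$

The infimum of the right side over $M$ is at most $4A^2\alpha_n$.

Now evaluate $T_{n+1}$ on $\mathcal D_n$ and an independent draw from $\mu\otimes Q$. This is an estimator based on $n$ observations, so its Bayes risk is at least that of $T_n$. Therefore

$$\mathbb E\|T_{n+1}-T_n\|^2=\mathbb E\|T-T_n\|^2-\mathbb E\|T-T_{n+1}\|^2\le4A^2\alpha_n .\qquad\square$$

## A.2 Proof of Lemma 2

Algorithm 1 divides $\mathbb R$ into at most $k/b$ intervals, one per bin. Its output is $\hat G\circ f$, where $\hat G$ minimizes the empirical risk among maps that are constant on these intervals.

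Consider all $[0,1]$-valued step functions with at most $k/b$ pieces. Each is an average of the indicators of its superlevel sets. These sets are unions of at most $k/b$ intervals, and so belong to a class of VC dimension at most $2k/b$.

A class of VC dimension $v$ has Rademacher complexity at most $C\sqrt{v/k}$ on $k$ observations, and the same bound holds for its convex hull. By symmetrization and contraction [17, Chapters 4 and 5], the expected largest difference between empirical and true squared loss is at most $C/\sqrt b$ for each threshold $y$. Integrating against $w$ gives the same bound for $\mathcal C$-valued step functions.

It remains to approximate $G$ by a step function on the sample. For bin $j$, let $v_j$ be the value at which it was closed, and let $r_j$ be the range of its values of $f$. Define $\tilde G=G(v_j)$ on the corresponding interval. Fewer than $2b$ observations in the bin have a value different from $v_j$. The empirical risk of $\tilde G\circ f$ therefore exceeds that of $G\circ f$ by at most

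$$\frac{4b}{k}\sum_j\min(1,Lr_j). \tag{6}$$

Bins with all values in $[-M,M]$ contribute at most $2LM$ to the sum. At most two bins have values both inside and outside this interval. Every remaining bin contains at least $b$ observations with $|f|>M$. The expectation of (6) is thus at most

$$8LMb/k+8b/k+4\|f\|^2/M^2 .$$

Optimize over $M$, and use that $\hat G$ has no larger empirical risk than $\tilde G$. $\square$

## A.3 Proof of Theorem 3

### A.3.1 The posterior has no direction of large variance

**Lemma 3.** *Let $\Lambda_n$ be the operator norm of the posterior covariance of $q_\theta$. Then $\mathbb E\Lambda_n^3\le256B^6\alpha_n$.*

*Proof.* Both $\xi(Y)$ and $q_\theta(X)$ have $L^4$ norm at most $2B$. Condition on $\mathcal D_n$ and suppose $\Lambda_n>0$. Let $v$ be a unit top eigenvector of the covariance, and put $u=\langle v,q_\theta-q_n\rangle$. Then $\mathbb E_nu^2=\Lambda_n$ and $\Lambda_nv=\mathbb E_n[u\,q_\theta]$. By Minkowski's inequality, the $L^4(\mu)$ norm of $v$ is at most $2B/\sqrt{\Lambda_n}$.

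Consider the statistic $S=\langle v(X_{n+1}),\xi(Y_{n+1})\rangle$. It satisfies $\mathbb E_nS^2\le16B^4/\Lambda_n$, and its mean given $\theta$ and $\mathcal D_n$ is $\langle v,q_\theta\rangle$. Consequently,

$$\Lambda_n=\mathbb E_n[uS]=\mathbb E_n[\langle v,q_{n+1}-q_n\rangle S].$$

By Cauchy–Schwarz, $\Lambda_n^3\le16B^4\,\mathbb E_n\|q_{n+1}-q_n\|^2$. Apply Lemma 1 with $T=q_\theta$ and $A=2B$. $\square$

### A.3.2 Homogeneity in Wasserstein distance

For a law $\nu$ on $\mathcal H$, let $\nu_x$ be the law of $h(x)-\bar h(x)$, and let $\bar\nu=\mathbb E\nu_X$. With $W_1$ denoting the Wasserstein distance, define

$$\rho_d(\eta)=\sup\{\mathbb E\,W_1(\nu_X,\bar\nu)^2:\lambda(\nu)\le\eta\}.$$

**Lemma 4.** *For a homogeneous class, $\lim_{\eta\to0}\limsup_d\rho_d(\eta)=0$.*

*Proof.* Otherwise, along a subsequence of indices $d$, there are laws with $\lambda(\nu)\to0$ and $\mathbb EW_1(\nu_X,\bar\nu)^2$ bounded away from zero. Use point masses at the other indices. Definition 1 then says that, at each fixed $s$, the difference between the characteristic functions of $\nu_X$ and $\bar\nu$ tends to zero in probability.

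The laws with fourth moment at most $M$ form a $W_1$-compact set. On this set, evaluations of the characteristic function are continuous and separate points. So for each $\varepsilon>0$, sufficiently close agreement at a suitable finite set of frequencies implies $W_1$ distance less than $\varepsilon$.

We have $\mathbb E\int z^4\,d\nu_X=\int z^4\,d\bar\nu\le16B^4$. By Markov's inequality, both laws lie in the compact set with high probability when $M$ is large. Hence $W_1(\nu_X,\bar\nu)\to0$ in probability. It is also bounded in $L^4$, so it tends to zero in $L^2$, a contradiction. $\square$

### A.3.3 Absorbing the uncertainty into the channel

**Lemma 5.** *For $0<\eta\le1/4$ there is an integer $N$, depending only on $\eta,L,B,w$, with the following property. For every law on $\Theta$ under which $q_\theta$ has mean $\bar q$ and a covariance of operator norm $\Lambda$,*

$$\operatorname{dist}(\bar q,\mathcal S)\le\sqrt{2N\Lambda}+\eta(1+B^2)+\sqrt{(1+L^2)\rho_d(\eta)} .$$

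*Proof.* The maps $J$ in the model are $\sqrt{1+L^2}$-Lipschitz, and $|g(0)|\le\mathbb E_\theta|Y|+\mathbb E|h(X)|\le2B$. Since $\mathcal C$ is compact, the Arzelà–Ascoli theorem shows that all such maps form a totally bounded set for the norm $\sup_t|J(t)|/(1+t^2)$. Partition $\Theta$ into a bounded number of cells, in each of which the maps $J$ have diameter at most $\eta$ in this norm.

We refine the partition repeatedly, ignoring null cells. For a cell $c$, let $P_c$ be its probability. Let $\lambda_c$ and $v_c$ be the top eigenvalue and a unit top eigenvector of the conditional covariance of $h$. Split $c$ according to which interval of length $\eta$ contains $\langle v_c,h\rangle\in[-B,B]$.

One round of splitting lowers the expected conditional variance of $h$ by at least $\sum_cP_c(\lambda_c-\eta^2)$. This variance starts at no more than $B^2$. So within $\lceil B^2/\eta^2\rceil$ rounds we reach a partition with

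$$\sum_cP_c\lambda_c\le2\eta^2 .$$

Its number of cells is at most some $N=N(\eta,L,B,w)$. Cells with $\lambda_c>\eta$ have total probability at most $2\eta\le1/2$. We can therefore fix a cell $c$ with $\lambda_c\le\eta$ and $P_c\ge1/(2N)$.

Let $q_c=\mathbb E(q_\theta|c)$. Applying (5) with $u=I_c/P_c$ gives

$$\|q_c-\bar q\|\le\sqrt{2N\Lambda}.$$

Let $J_c$ be one of the maps occurring in $c$, and let $\nu$ be the law of $h$ given $c$. Replacing every $J$ by $J_c$ changes $q_c$ by at most $\eta(1+B^2)$. It produces the function

$$x\mapsto\int J_c(\bar h(x)+z)\,\nu_x(dz).$$

Replacing $\nu_x$ by $\bar\nu$ changes this function by at most $\sqrt{(1+L^2)\rho_d(\eta)}$. The result is $\bar J\circ\bar h$, where $\bar J(t)=\int J_c(t+z)\,\bar\nu(dz)$ is $L$-regular. By convexity, $\bar h$ lies in the closure of $\mathcal H$. Hence $\bar J\circ\bar h$ lies in the closure of $\mathcal S$. $\square$

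To prove Theorem 3, apply Lemma 5 to the posterior and use Lemma 3:

$$\sup_\pi\Gamma_n\le3\Big(2N(256B^6\alpha_n)^{1/3}+\eta^2(1+B^2)^2+(1+L^2)\rho_d(\eta)\Big).$$

Let $d\to\infty$, and then let $\eta\to0$ using Lemma 4. $\square$

## A.4 Proof of Theorem 1.2

Choose $s$ and laws $\nu$ that violate Definition 1. Choose $h_0\in\mathcal H$ within $1/d$ of the mean of $\nu$, and let $\pi$ be the law of $(h-h_0)/2$ for $h\sim\nu$. By convexity and symmetry, $\pi$ is a prior on $\mathcal H$. Its mean has norm at most $1/d$, it has $\lambda(\pi)\to0$, and

$$\limsup\operatorname{Var}\big(\mathbb E_{h\sim\pi}\,e^{2ish(X)}\big)>0. \tag{7}$$

**The estimator $f=0$ is asymptotically optimal.** Let $r$ be the density of the posterior with respect to $\pi$. Splitting according to whether $r\le M$, and using (5), we find

$$\|m_n\|\le1/d+\sqrt{\lambda(\pi)M}+2B\,\mathbb E_\pi[rI_{r>M}].$$

For $M>1$, we have $\mathbb E_\pi[rI_{r>M}]\le(\mathbb E_\pi[r\ln r]+1)/\ln M$. The expectation of $\mathbb E_\pi[r\ln r]$ is the mutual information between $h$ and $\mathcal D_n$. Comparison with the zero signal bounds it by $nB^2/2$.

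Put $\ell=-\ln(\lambda(\pi)+1/d)$, which tends to infinity. For large $d$, take $M=e^{\ell/2}$ and $n=\lceil\sqrt\ell\,\rceil$. Then $\mathbb E\|m_n\|\to0$. Since $\|m_n\|\le B$, the estimator $f=0$ has $\mathcal E_{\rm pt}\to0$.

**Its LSF is not asymptotically optimal.** This forecast is constant in $x$. By Jensen's inequality,

$$\mathcal E_{\rm prob}\ge\mathbb E\operatorname{Var}_Xp_n(X)\ge\operatorname{Var}p_0(X),$$

where the variances are taken in $L^2(w)$.

Suppose that $\operatorname{Var}p_0(X)\to0$. For smooth compactly supported $u$, we have $\mathbb E(u(Y)|X)=-\int u'(y)\,p_0(y|X)\,dy$. The density of $w$ is bounded below on compact sets, so the variance of this conditional expectation tends to zero. Because $\mathbb EY^2\le B^2+1$, truncation extends the conclusion to $u(y)=e^{2isy}$. But

$$\mathbb E(e^{2isY}|X)=e^{-2s^2}\,\mathbb E_{h\sim\pi}e^{2ish(X)},$$

which contradicts (7). $\square$

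## A.5 Proof of Theorem 2

Consider the forecasts $G\circ h$, where $h\in\mathcal H$ and $G:\mathbb R\to\mathcal C$ is $L$-Lipschitz. They include the first components of all elements of $\mathcal S$. They form a totally bounded set, by the assumption on $\mathcal H$, the Arzelà–Ascoli theorem and Chebyshev's inequality. Choose a finite $1/d$-net $\{G_i\circ h_i\}$.

Let $n'=n-k$. A *rule* $\delta$ selects an index $i$ at random, with probabilities depending on $\mathcal D_{n'}$. Since the model is dominated, the rules form a convex weak\*-compact subset of a finite product of $L^\infty$ spaces. Each $R_\theta(\delta)$ is affine and weak\*-continuous.

For a finitely supported prior $\pi$, consider the rule that selects the net element nearest to $p_{n'}$. Its Bayes risk is at most $R_\pi(p_{n'})+2\Gamma_{n'}(\pi)+2/d^2$. By (4), this is at most $R_\pi(F)+\varepsilon$, where

$$\varepsilon=4k\alpha_{n'}+2\sup_\pi\Gamma_{n'}+2/d^2 .$$

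The minimax theorem [18] now gives, for each finite subset of $\Theta$, a rule satisfying $R_\theta(\delta)\le R_\theta(F)+\varepsilon$ on that subset. By compactness, one rule satisfies this inequality for every $\theta$.

Let $\mathcal A$ output the function $h_i$ selected by that rule. Lemma 2, with $G=G_i$ and $\|h_i\|\le B$, shows that binning adds $o(1)$ to the risk, uniformly in $\theta$. Finally, $\varepsilon\to0$ by Theorem 3. $\square$

## A.6 Proof of Theorem 4

### A.6.1 Upper bounds

Condition on $\mathcal D_n$, and put $\bar\beta=\mathbb E_n\beta$. Define

$$H(t,x)=\mathbb E_nJ(t+\langle\beta-\bar\beta,x\rangle),\qquad\bar J(t)=\mathbb E_XH(t,X).$$

The map $\bar J$ is $L$-regular, and $q_n(x)=H(\langle\bar\beta,x\rangle,x)$. We use the Sobolev inequality $\sup_t|u(t)|^2\le\frac12\int(|u|^2+|u'|^2)\,dt$, followed by the Poincaré inequality in each Hilbert space coordinate:

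$$\operatorname{dist}(q_n,\mathcal S)^2\le\mathbb E_X\sup_t|H(t,X)-\bar J(t)|^2\le\frac{C_P}2\,\mathbb E_X\!\int\big(|\nabla_xH|_{\rm HS}^2+|\nabla_x\partial_tH|_{\rm HS}^2\big)dt. \tag{8}$$

Here HS denotes the Hilbert–Schmidt norm.

Let $T(\theta)$ be the following element of a vector-valued space $L^2(dt\otimes\mu)$:

$$T(\theta)(t,x)=\big(J'(t+\langle\beta,x\rangle)-a,\ J''(t+\langle\beta,x\rangle)\big).$$

Then $\|T\|\le A$. Since $\beta-\bar\beta$ has posterior mean zero,

$$(\nabla_xH,\nabla_x\partial_tH)(t+\langle\bar\beta,x\rangle,x)=\mathbb E_n[T(\theta)(t,x)\otimes(\beta-\bar\beta)].$$

By translation invariance of $dt$, the right side of (8) equals $\frac12C_P\|\mathbb E_n[(T-T_n)\otimes\beta]\|_{\rm HS}^2$.

Write $S=S(X_{n+1},Y_{n+1})$. By Assumption 2(c),

$$\mathbb E_n[(T-T_n)\otimes\beta]=\mathbb E_n[(T-T_n)\otimes S]=\mathbb E_n[(T_{n+1}-T_n)\otimes S].$$

For any real random variable $u$, we have $|\mathbb E_n[uS]|^2\le V\,\mathbb E_nu^2$. Summing this over the coordinates of $T_{n+1}-T_n$ yields

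$$\Gamma_n\le\tfrac12C_PV\,\mathbb E\|T_{n+1}-T_n\|^2 .$$

The expected squared martingale increments sum to at most $A^2$, which gives the first bound. Lemma 1 gives the second.

### A.6.2 Lower bound

We construct a posterior that is supported on exactly two signals with probability of order $n^{-1/2}$.

Let $X$ be standard Gaussian, and let $\beta$ be uniform on the $d$ coordinate vectors. Write $v=\Psi(t)$, where $\Psi$ is the standard normal CDF. With $U$ uniform on $(0,1)$, let $K(t)$ be the law of

$$Y=U+I_{U\le v/2}+I_{U\le v^2/2}.$$

Its CDF at the thresholds $1$ and $2$ is $(1-v/2,\,1-v^2/2)$, and its mean is $g(t)=(1+v+v^2)/2$. Assumption 1 holds with $L=1$, $B=3$, $\omega=1/2$ and $Q$ uniform on $(1/2,1)$. Assumption 2 holds with absolute constants, taking $a=0$ and $S=XY/\mathbb Eg'(X_1)$.

The Lebesgue density of $K(t)$ takes only the values zero and one. The posterior is therefore uniform on the coordinates that are compatible with every observation.

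Let $r(y)$ be the probability that an independent standard normal $t$ is compatible with $y$. Given the true coordinate and the responses, each other coordinate survives independently with probability $e^{-Z}$, where

$$Z=-\sum_{i\le n}\ln r(Y_i)\ge0 .$$

The law of $Z$ does not depend on $d$.

Given $U$, the response has at most three possible values, and takes the value $y$ with probability $r(y)$. Hence $\mathbb E\ln^2r(Y)\le3\max_{0<r\le1}r\ln^2r<2$, and $\operatorname{Var}Z\le2n$. By Chebyshev's inequality, $Z$ lies in an interval of length $4\sqrt n$ with probability at least $1/2$. So there is an integer $l\ge0$ with

$$P(l\le Z<l+1)\ge\frac1{12\sqrt n}.$$

Take $d=1+\lfloor e^l\rfloor$. On this event, $1/(2e)\le(d-1)e^{-Z}\le1$. The conditional probability that exactly one false coordinate survives is then

$$(d-1)e^{-Z}(1-e^{-Z})^{d-2}\ge\frac1{2e^2}.$$

When this happens, there are independent uniform variables $v_1,v_2$, determined by the test input, such that

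$$p_n(X)=\Big(1-\frac{v_1+v_2}4,\ 1-\frac{v_1^2+v_2^2}4\Big).$$

Moreover, $m_n(X)$ equals $5/2$ minus the sum of these two coordinates. The Jacobian of the displayed map is nonzero off the diagonal, so $p_n(X)$ has a density in the plane. It is therefore not almost surely a function of the sum of its coordinates. Its expected conditional variance given that sum is a positive absolute constant $c_0$.

The gap is thus at least $c_0/(24e^2\sqrt n)$, even when $G$ ranges over all measurable maps. $\square$

## A.7 Proof of Theorem 5

The explicit classes in the theorem are convex and symmetric. Their fourth moments are bounded by log-concavity, the Poincaré inequality, or independence, as appropriate. Fix $s$ and laws $\nu$ with $\lambda=\lambda(\nu)\to0$.

**Case 1.** We use Klartag's theorem [19]: an isotropic log-concave law in dimension $r$ has Poincaré constant at most $C\ln(r+1)$. We apply it only to marginals of bounded dimension.

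After an affine change of coordinates on its support, $X$ is isotropic. Then $h-\bar h=\langle z,\cdot\rangle$, where $|z|\le2$. The covariance of $z$ has operator norm $\lambda$ and trace at most one.

Draw independent copies $z_1,\dots,z_r$, and let $\mathsf G$ be their Gram matrix. Then $\mathbb E\|\mathsf G\|_{\rm HS}^2\le16r+r^2\lambda$. The function

$$u(x)=\frac1r\sum_{j\le r}e^{is\langle z_j,x\rangle}$$

satisfies $|\nabla u|^2\le s^2\|\mathsf G\|_{\rm op}/r$. It depends on a projection of $X$ of dimension at most $r$, which is again isotropic and log-concave. The average of $u$ over the $z_j$ is $\Phi_s$. By convexity of the variance,

$$\operatorname{Var}\Phi_s(X)\le Cs^2\ln(r+1)\sqrt{16/r+\lambda}.$$

Let $d\to\infty$, and then $r\to\infty$.

**Case 2.** The vector $W=\phi(X)-\mathbb E\phi(X)$ inherits the Poincaré inequality. Write $h-\bar h=\langle z,W\rangle$. Let $(\sigma_j,v_j)$ be the eigenpairs of the Euclidean covariance of $z$, so that $\sum_j\sigma_j\le1$.

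The coordinates $z_j=\langle z,v_j\rangle$ are uncorrelated, and $\sigma_j\langle v_j,W\rangle=\mathbb E_\nu[z_j\langle z,W\rangle]$. By (5), $\sigma_j\|\langle v_j,W\rangle\|^2\le\lambda$.

Fix $\delta>0$. At most $1/\delta$ eigenvalues exceed $\delta$. Deleting the corresponding coordinates of $z$ therefore changes $\Phi_s$ by at most $|s|\sqrt{\lambda/\delta}$ in $L^2(\mu)$. By (5) again, the remaining function of $W$ has a gradient of norm at most $|s|\sqrt\delta$. Thus

$$\operatorname{Var}\Phi_s(X)\le2s^2(\lambda/\delta+C_P\delta).$$

Let $d\to\infty$, and then $\delta\to0$.

**A common identity for Cases 3 and 4.** For a function $u$, put $\chi(u)=\mathbb Ee^{isu(X)}$ and $\chi_0(u)=e^{-s^2\|u\|^2/2}$. Now let $z,z'$ be independent copies of the function $h-\bar h$. Then

$$\operatorname{Var}\Phi_s(X)=\mathbb E\,c(z,z'),\qquad c(z,z')=\chi(z-z')-\chi(z)\chi(-z'). \tag{9}$$

We also have

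$$|\chi_0(z-z')-\chi_0(z)\chi_0(z')|\le s^2|\langle z,z'\rangle|,\qquad\mathbb E\langle z,z'\rangle^2\le\lambda\sup_{h\in\mathcal H}\|h\|^2\to0. \tag{10}$$

**Case 3.** Write $z=\sum_jz_j(x_j)$, and put $a_j=\mathrm{TV}(z_j)$ and $\sigma_j=\|z_j\|$. Use primes for the corresponding quantities of $z'$. Then $|z_j|\le a_j$ and $\sum_ja_j^2\le4$.

We first show that no fixed coordinate carries much variance. Using quantiles of $X_j$, divide $\mathbb R$ into at most $2r$ intervals, each of which is a single point or has probability at most $1/r$. The projection of $z_j$ onto the corresponding step functions has expected squared norm at most $2r\lambda$. The residual has squared norm at most $a_j^2/r$. Hence $\max_j\mathbb E\sigma_j^2\le2r\lambda+4/r$ for every $r$, and so $\max_j\mathbb E\sigma_j\to0$.

Fix $\eta>0$, and let $I=\{j:a_j>\eta\text{ or }a'_j>\eta\}$. By independence of the coordinates, both terms of $c(z,z')$ factor over $j$, with factors of modulus at most one.

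For $j\in I$, use $|c(z_j,z'_j)|\le s^2\sigma_j\sigma'_j$. Outside $I$, all summands are bounded by $2\eta$. Lindeberg's replacement argument then lets us replace $\chi$ by $\chi_0$ with error at most $C|s|^3\eta$. Applying the first inequality of (10) to the parts outside $I$ gives

$$|c(z,z')|\le s^2|\langle z,z'\rangle|+2s^2\sum_{j\in I}\sigma_j\sigma'_j+C|s|^3\eta .$$

Since $\sum_ja_jI_{a_j>\eta}\le4/\eta$, independence of $z$ and $z'$ yields

$$\mathbb E\sum_{j\in I}\sigma_j\sigma'_j\le\frac8\eta\max_j\mathbb E\sigma_j\to0 .$$

Insert these bounds in (9). Let $d\to\infty$, and then $\eta\to0$.

**Case 4.** The functions $z/2$, $-z'/2$ and $(z-z')/2$ lie in the closure of $\mathcal H$. The hypothesis at frequency $2s$ therefore allows us to replace $\chi$ by $\chi_0$ in (9), with an error that vanishes uniformly. The conclusion follows from (10).

For (i), write $\sigma=\|h\|$. Chatterjee's second-order Poincaré inequality [20, Theorem 2.2] bounds the total variation distance between the law of $h(X)$ and $N(0,\sigma^2)$ by

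$$2\sqrt5\,\sigma^{-2}\,(\mathbb E|\nabla h|^4)^{1/4}(\mathbb E\|\nabla^2h\|_{\rm op}^4)^{1/4}.$$

Combining it with the elementary bound for small variance gives

$$|\chi(h)-\chi_0(h)|\le\min\{s^2\sigma^2,\ 4\sqrt5\,\eta_d/\sigma^2\}\le3|s|\sqrt{\eta_d}.$$

For (ii), each ensemble has $L^2$ norm at most $D$. By random sampling, every element of the convex hull is within $D/\sqrt r$ in $L^2$ of an average of $r$ ensembles. Such an average is a sum of $rM$ centered terms bounded by $M^{-1/2}$, whose dependency graph has degree at most $rD^2$.

Only connected tuples of terms contribute to a cumulant. The cumulant of order $j\ge3$ is therefore at most $C(j,r,D)\,M^{1-j/2}$ in absolute value [21]. For fixed $r$, the method of moments gives $\chi-\chi_0\to0$ uniformly over these averages. Both $\chi$ and $\chi_0$ are $|s|$-Lipschitz on $L^2(\mu)$, so letting $r\to\infty$ completes the proof. $\square$
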